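# Weak state synchronization with an adaptive protocol can be slower than every power of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoorvogel, Saberi, Liu and Yeasmin showed that one adaptive gain per agent makes the network signals converge to zero and belong to $L_2$, on every graph. We determine whether their protocol also guarantees a rate. For stabilizable agents with a single input, and for multi-input agents under a nondegeneracy condition, there are two cases. Either the underlying Riccati feedback works on every graph without adaptation, and then convergence is exponential. Or there is a fixed directed graph with a spanning tree, and a solution starting from zero gains, whose error envelope has order $\exp(-c\sqrt{\ln t})$. In the second case, which includes double and triple integrators, there is also for each $p<2$ a graph with a solution outside $L_p$. The edge weights and initial states are specially constructed.

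## I. Introduction

A linear synchronization protocol usually needs a coupling gain that is large enough for the network at hand. Adaptive protocols let each agent find its gain on line. They were developed for directed graphs under connectivity assumptions, see for instance [2], [3]. Stoorvogel, Saberi, Liu and Yeasmin [1] removed these assumptions: their protocol drives the exchanged signals to zero on every graph, which they call network stability. Bounded disturbances and partial-state coupling were subsequently treated in [4].

The theorem of [1] gives no rate. Since the agents are linear and the gains converge, one might expect every solution to decay exponentially, or at worst like a power of $t$.

Related questions have a history in adaptive stabilization. Ilchmann and Logemann [5] designed a high-gain controller that enforces exponential decay. Townley [6] showed that certain piecewise constant schemes reach a stabilizing gain from almost every initial state. Krstić [7] studied the limits of adaptive loops through invariant manifolds, and Townley [8] gave a nonlinear example with destabilizing limits. Convergence also need not be uniform in the initial condition [9], [10]. These results do not say how slowly a single solution can converge on a fixed network.

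We show that, under the assumptions of Section IV, no power of $t$ is guaranteed unless the adaptation is superfluous. The slow behavior can be produced by the choice of graph and initial state, with the agent left as given. We build a graph with two oscillatory modes such that the gain increase which suppresses either mode destabilizes the other. The network then has infinitely many bursts. The $j$-th has size of order $2^{-3j/2}$ and occurs at time $2^{j^2/2+O(j)}$. A simpler construction shows that $L_2$ cannot be replaced by $L_p$ for any $p<2$. We know of no earlier lower bounds of this kind for adaptive synchronization.

The idea that invariant subspaces produce ever longer quiet periods comes from the theory of heteroclinic cycles [11], [12]. We also use center manifolds, averaging and the Chen–Fliess expansion.

## II. Communication network and graph

A graph is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that node $i$ listens to node $j$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. The zero eigenvalue of $L$ is semisimple, and the other eigenvalues lie in the open right half plane $\mathbb C_+$.

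Our graphs have a *leader*, which listens to nobody. Deleting its row and column from $L$ gives the grounded Laplacian $L_g$. We call a pair of real square matrices $(L_1,L_2)$ *admissible* if

$$
(L_1)_{ij}\le-|(L_2)_{ij}|\quad(i\ne j),\qquad (L_1)_{ii}\le (L_2)_{ii},\qquad L_1\mathbf 1>0. \tag{1}
$$

In that case

$$
L_g=\frac12\begin{pmatrix}L_1+L_2&L_1-L_2\\L_1-L_2&L_1+L_2\end{pmatrix} \tag{2}
$$

is the grounded Laplacian of a graph with two interchangeable halves. Every follower listens to the leader, so the graph has a directed spanning tree.

We identify a vector of gains with the corresponding diagonal matrix. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

## III. Weak synchronization of MAS

Consider the multi-agent system (MAS)

$$
\dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_{j}a_{ij}(x_i-x_j),
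$$

with $(A,B)$ stabilizable. Let $P>0$ solve $A^TP+PA-PBB^TP+I=0$, and put $K=B^TP$. The protocol of [1] is

$$
\dot\rho_i=|K\zeta_i|^2,\qquad u_i=-\rho_iK\zeta_i,\qquad \rho_i(0)\ge0. \tag{3}
$$

It yields

$$
\dot\zeta=(I\otimes A-L\rho\otimes BK)\zeta. \tag{4}
$$

*Network stability* means that $\zeta(t)\to0$. On a graph with a directed spanning tree we have $|\zeta|\asymp\max_{i,j}|x_i-x_j|$, so our lower bounds also apply to the classical synchronization error.

**Lemma 1** (from [1]). *On every graph the gains converge, $\zeta(t)\to0$, and $\zeta\in L_2$.*

The first two claims are [1, Theorem 1 and its proof]. Bounded gains give $K\zeta_i\in L_2$. Equation (4) is then the stable system $I\otimes(A-BK)$ with an $L_2$ input, which gives the third.

## IV. Problem formulation

Put $A_\lambda=A-\lambda BK$ and $\chi(s,\lambda)=\det(sI-A_\lambda)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable.

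**Assumption 2.** No irreducible factor of $\chi$ that involves $\lambda$ is repeated.

Assumption 2 holds for every single-input agent, because $\chi$ is then affine in $\lambda$. It also holds whenever $A-BK$ has distinct eigenvalues.

**Problem 1.** For a given agent, decide whether Lemma 1 can be strengthened to $|\zeta(t)|=O(t^{-\varepsilon})$, where $\varepsilon>0$ may depend on the graph and the solution. Decide also whether it holds with $L_p$ in place of $L_2$ for some fixed $p<2$.

The answer depends on the sets

$$
\Omega=\{\lambda\in\mathbb C:A_\lambda\text{ is Hurwitz}\},\qquad
\Sigma=\{\lambda\in\mathbb C:A_\lambda\text{ has an eigenvalue in }i\mathbb R\}.
$$

Since $A_\lambda^*P+PA_\lambda=-I+(1-2\operatorname{Re}\lambda)K^TK$, the set $\Omega$ contains the half plane $\operatorname{Re}\lambda\ge\frac12$.

## V. Network design for slow synchronization

The construction has three steps.

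> **Step 1. Find critical eigenvalues.** Choose two nearby points $\lambda_1,\lambda_2\in\mathbb C_+$ on the boundary of $\Omega$.
>
> **Step 2. Build the graph.** Give a graph of the form (2) an even mode at $\lambda_1$ and an odd mode at $\lambda_2$. Attach auxiliary agents whose adaptation changes the two growth rates in a prescribed way.
>
> **Step 3. Start from zero gains.** Add agents whose short initial transients raise the other gains to the required values.

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider protocol (3).*

*(a) If $\mathbb C_+\subset\Omega$, then any constant positive gains achieve network stability on every graph. Under (3), $\zeta$ decays exponentially along every solution.*

*(b) If $\mathbb C_+\not\subset\Omega$, then both parts of Problem 1 have a negative answer:*

1. *There is a graph with a directed spanning tree, and a solution with $\rho(0)=0$, such that as $t\to\infty$*
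$$
\sup_{s\ge t}|\zeta(s)|\asymp\exp\bigl(-c_*\sqrt{\ln t}\bigr),\qquad c_*=\tfrac32\sqrt{2\ln2}. \tag{5}
$$
*In particular, $\limsup_{t\to\infty} t^\varepsilon|\zeta(t)|=\infty$ for every $\varepsilon>0$.*

2. *For every integer $r\ge1$ there is a graph with a directed spanning tree, and a solution with $\rho(0)=0$, such that as $t\to\infty$*
$$
|\zeta(t)|\asymp t^{-\frac12-\frac1{2r}}. \tag{6}
$$
*In particular, $\zeta\notin L_p$ for $p\le 2r/(r+1)$.*

The proof rests on five lemmas. In all of them we assume the hypotheses of part (b).

### A. Critical eigenvalues

**Lemma 2.** *The set $\Sigma$ is closed and nowhere dense, and $\Sigma\cap\mathbb R$ is finite. There are $\lambda_1\in\mathbb C_+$ with $\operatorname{Im}\lambda_1>0$, a disc $U$ around it, and simple eigenvalues $s_1(\lambda),\dots,s_{n_0}(\lambda)$ of $A_\lambda$, holomorphic on $U$, such that:*

- *$\operatorname{Re}s_1(\lambda_1)=0$, all $s_a'\ne0$, and no other eigenvalue meets $i\mathbb R$ on $U$;*
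- *$2\operatorname{Re}s_a=g_a\operatorname{Re}s_1$ with smooth functions $g_a>0$;*
- *for each $\lambda_2\in U\setminus\{\lambda_1\}$, the $4n_0$ numbers $\pm s_a(\lambda_k)$, $k=1,2$, are distinct.*

*Proof.* Take products over all ordered pairs of eigenvalues $s,s'$ of $A_\lambda$. Then $\prod(s+\overline{s'})$ is a polynomial in $(\lambda,\bar\lambda)$ and $\prod(s+s')$ is a polynomial in $\lambda$. Neither vanishes at $\lambda=1$. The first vanishes on the closed set $\Sigma$ and the second on $\Sigma\cap\mathbb R$. This proves the first sentence.

Call $\lambda$ *exceptional* if the second product vanishes, or if $\partial_s\chi\,\partial_\lambda\chi=0$ at an imaginary eigenvalue of $A_\lambda$. Write $\chi=\chi_0(s)\chi_1(s,\lambda)$, where $\chi_0$ collects the factors independent of $\lambda$. The roots of $\chi_0$ are stable. The polynomial $\chi_1$ is square-free, and each of its irreducible factors involves both variables. It is therefore coprime to $\partial_s\chi_1\,\partial_\lambda\chi_1$. By Bézout's theorem there are finitely many exceptional points.

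The set $\partial\Omega\cap\mathbb C_+$ is nonempty and contained in $\Sigma$. It has no isolated point. Such a point would be a strict local maximum of the spectral abscissa of $A_\lambda$, which is subharmonic. (The logarithm of the spectral radius of a holomorphic matrix function, here $e^{A_\lambda}$, is subharmonic [13].)

Choose a nonexceptional $\lambda_1\in\partial\Omega\cap\mathbb C_+$ with the least number $n_0$ of imaginary eigenvalues. It is not real, and by conjugation we may take $\operatorname{Im}\lambda_1>0$. These eigenvalues extend holomorphically, with $s_a'\neq0$.

By minimality, all of them are imaginary at every nearby point of $\partial\Omega$. The analytic arcs $\operatorname{Re}s_a=0$ thus have intersections accumulating at $\lambda_1$, so they coincide. Hence $g_a$ is smooth and nonzero. It is positive because all real parts are negative on $\Omega$.

Finally, the numbers $\pm s_a(\lambda_1)$ are distinct and each $s_a$ is locally injective. Shrinking $U$ gives the last property. ∎

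### B. The graph

Suppose that $L_kp$, with $p$ a vector of gains, has a simple eigenvalue $\Lambda_k(p)\in U$ with smooth eigenvector $v_k(p)$. Define

$$
\mu_k(p)=\operatorname{Re}s_1(\Lambda_k(p)),\qquad V_k(p)=\bigl(|v_{k,i}(p)|^2\bigr)_i,\qquad D_k=-V_k\cdot\nabla_p .
$$

Thus $\mu_k$ measures the growth rate of mode $k$, and $V_k$ is the direction in which that mode moves the gains.

For a word $w=k_1\cdots k_l$ put $D_w=D_{k_1}\cdots D_{k_l}$. Fix $r\ge1$. Let $\mathcal W$ consist of all words in $\{1,2\}$ of length at most three, including the empty word, and the words $1\cdots1$ of length at most $r$.

**Lemma 3.** *There are $\lambda_2\in U\cap\Sigma$ with $\lambda_2\ne\lambda_1$, gains $p_*>0$, and admissible pairs $(L_1,L_2)$ depending smoothly on a small real vector $\tau=(\tau_{k,w})$, with the following properties for $k=1,2$.*

- *At $\tau=0$, $\lambda_k$ is a simple eigenvalue of $L_kp_*$, and the only eigenvalues of $L_kp_*$ in $\Sigma$ are $\lambda_k,\bar\lambda_k$.*
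- *For a suitable normalization of $v_k$, we have $D_w\mu_k(p_*)=\tau_{k,w}$ for all $w\in\mathcal W$.*

*Proof.* **The base.** Take $M\ge3$ with $\pi/2-\pi/M>\arg\lambda_1$. Let $u^0_l=e^{-2\pi il/M}$ for $l=1,\dots,M$, and let $\Pi$ be the cyclic shift with $\Pi u^0=e^{-2\pi i/M}u^0$. There are $\alpha,\beta>0$ such that $C_0=\alpha I+\beta(I-\Pi)$ satisfies $C_0u^0=\lambda_1u^0$. The pair

$$
\Bigl(C_0-\tfrac{\alpha}{2M}\mathbf 1\mathbf 1^T,\;C_0\Bigr)
$$

satisfies (1) strictly. The eigenvalues of a real circulant can be perturbed independently, subject to conjugate symmetry. Choose $\lambda_2\ne\lambda_1$ close to $\lambda_1$ on the arc $\operatorname{Re}s_1=0$. By Lemma 2 we obtain circulants $(C_1,C_2)$ that satisfy (1) strictly, with $C_ku^0=\lambda_ku^0$ and with the $M-2$ eigenvalues other than $\lambda_k,\bar\lambda_k$ outside $\Sigma$.

**An independence property.** For a scalar variable $d$ define

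$$
T_k(d)=\frac d{d-\lambda_k},\qquad \Delta_k=-\frac{\gamma_k}{(d-\lambda_k)(d-\bar\lambda_k)}\,\frac{\partial}{\partial d}.
$$

We claim that for each $k$ the functions $\Delta_wT_k$ of $(\gamma_1,\gamma_2,d)$, $w\in\mathcal W$, are linearly independent over $\mathbb C$.

None is zero, because each $\Delta_l$ preserves the class of nonconstant rational functions bounded at infinity. By homogeneity in $\gamma_1$ and $\gamma_2$, it remains to consider the groups $\{12,21\}$, $\{112,121,211\}$ and $\{221,212,122\}$.

The logarithmic derivative of $\Delta_1T_k$ is

$$
-\frac1{d-\bar\lambda_1}-\frac1{d-\lambda_1}-\frac2{d-\lambda_k}.
$$

It is nonzero at $d=\bar\lambda_2$ when $\lambda_2$ is close to $\lambda_1$, since the first term dominates. At $\bar\lambda_2$, therefore, the words $112,121,211$ give poles of order exactly three, exactly two, and at most one. The words $12,21$ give orders exactly two and at most one. The last group is handled in the same way at $\bar\lambda_1$. This proves the claim.

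We can thus choose finitely many points $(\gamma_{1j},\gamma_{2j},d_j^*)$, with $\gamma_{1j}>\gamma_{2j}>0$ and $d_j^*>1$, at which the vectors $(\Delta_wT_k)_{w\in\mathcal W}$ span $\mathbb C^{\mathcal W}$ for each $k$.

**The auxiliary nodes.** Add one node for each of these points. Put $\beta_{1j}=\frac12$, and determine $c_j>0$ and $\beta_{2j}\in(0,\frac12)$ from $c_j^3\beta_{kj}^2=\gamma_{kj}$. For complex parameters $|\alpha_{kj}|<\frac14$ let

$$
G_k=\begin{pmatrix}C_k&-\epsilon b_k\\-\beta_k\mathbf e_M^T&I\end{pmatrix},\qquad
\begin{aligned}(b_1)_{lj}&=1+2\operatorname{Re}(\alpha_{1j}u^0_l),\\ (b_2)_{lj}&=2\operatorname{Re}(\alpha_{2j}u^0_l),\end{aligned}
$$

where $\mathbf e_M$ is the last unit vector. On the base nodes put $c_i^3=\epsilon^2$ and $d_i^*=1$. Define $L_k=\operatorname{diag}(c_i)G_k$ and $p_{*,i}=d_i^*/c_i$. For small $\epsilon>0$ this pair is admissible.

Use the coordinates $d_i=c_ip_i$. The matrix $L_kp$ is similar to $\operatorname{diag}(d_i)G_k$. Let $u_k$ be the eigenvector of the latter for $\Lambda_k$, with $u_{k,M}=1$, and take $v_k=p^{-1}u_k$. In these coordinates $V_k$ has components $c_i^3|u_{k,i}|^2/d_i^2$. These components and $\Lambda_k$ are real analytic in $(d,\alpha,\epsilon)$, including at $\epsilon=0$.

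When the base coordinates equal one, the eigenvector equations give

$$
u_{k,j}=\beta_{kj}T_k(d_j)+O(\epsilon),\qquad
\Lambda_k=\lambda_k-\epsilon\sum_j\alpha_{kj}\beta_{kj}T_k(d_j)+O(\epsilon^2).
$$

The second formula follows on multiplying the base rows by $(u^0)^*/M$. The base components of $V_k$ carry a factor $\epsilon^2$, while on an auxiliary coordinate $D_k$ acts as $\Delta_k+O(\epsilon)$. Consequently

$$
\frac1\epsilon D_w\bigl[s_1(\Lambda_k)-s_1(\lambda_k)\bigr](p_*)
=-s_1'(\lambda_k)\sum_j\alpha_{kj}\beta_{kj}(\Delta_wT_k)(\gamma_{1j},\gamma_{2j},d_j^*)+O(\epsilon).
$$

The left side extends analytically to $\epsilon=0$, where it is a surjective linear function of $(\alpha_{kj})$. By the implicit function theorem, for a fixed small $\epsilon>0$ we can make it equal $\tau_{k,w}/\epsilon$ for all small $\tau$, smoothly in $\tau$. Taking real parts gives the second property.

At $\tau=0$, the empty word gives $\Lambda_k(p_*)=\lambda_k$. The remaining eigenvalues are close to those of $C_k$ or to the numbers $d_j^*\in\Omega$. This gives the first property. ∎

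### C. The reduced dynamics

On the graph (2), write the signals and gains of the two halves as $\eta_1\pm\eta_2$ and $p\pm q$. For $\{k,l\}=\{1,2\}$, equations (3) and (4) become

$$
\begin{aligned}
\dot\eta_k&=(I\otimes A-L_kp\otimes BK)\eta_k-(L_kq\otimes BK)\eta_l,\\
\dot p_i&=|K\eta_{1,i}|^2+|K\eta_{2,i}|^2,\qquad \dot q_i=2(K\eta_{1,i})^TK\eta_{2,i}.
\end{aligned} \tag{7}
$$

Since $L_g$ is invertible, every solution of (7) comes from a solution of the MAS with the leader at zero.

We use the center manifold theorem in the following form [14], [15]. A smooth vector field has, at an equilibrium, a locally invariant $C^4$ manifold that is a graph over the center subspace and tangent to it. If the field commutes with a finite linear group fixing the equilibrium, the manifold can be chosen invariant under that group.

**Lemma 4.** *For the graphs of Lemma 3, system (7) has a locally invariant manifold through $p=p_*$, $q=0$, $\eta=0$, with coordinates $(\bar p,\bar q,z_1,z_2)$, $z_k\in\mathbb C^{n_0}$. Put*

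$$
Z_k=|z_k|^2,\qquad Z=Z_1+Z_2,\qquad E_k=\sum_a\frac{|z_{ka}|^2}{g_a(\Lambda_k(p))}.
$$

*On the manifold, $|\zeta|^2\asymp Z$ and $(p,q)=(\bar p,\bar q)+O(Z)$. The set $z_2=0$, $\bar q=0$ is invariant. Wherever $|\bar q|\le\sqrt{E_1E_2}$,*

$$
\begin{aligned}
\dot{\bar p}&=V_1(\bar p)Z_1+V_2(\bar p)Z_2+O(Z^2),\\
\dot E_k&=\bigl(\mu_k(\bar p)+O(Z)\bigr)Z_k,\\
\dot{\bar q}&=O\bigl(Z\sqrt{E_1E_2}\bigr).
\end{aligned} \tag{8}
$$

*The neighborhood and the constants are uniform for small $\tau$.*

*Proof.* Append $\dot\tau=0$ to (7); this will give the uniformity. Let $\varphi_a(\lambda)$ be a smooth eigenvector for $s_a(\lambda)$ with $|K\varphi_a|^2=\frac12$. This is possible near $\lambda_k$, since $K\varphi_a(\lambda_k)=0$ would give $A-BK$ an imaginary eigenvalue. A linear change of variables depending smoothly on $p$ splits $\eta_k$ into

$$
2\operatorname{Re}\sum_a z_{ka}\,v_k(p)\otimes\varphi_a(\Lambda_k(p))
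$$

and a complementary spectral component with coordinates $\xi_k$. By Lemma 3 the linear dynamics of $\xi_k$ are hyperbolic.

System (7) is invariant under $(q,\eta_1)\mapsto(-q,-\eta_1)$ and under $(q,\eta_2)\mapsto(-q,-\eta_2)$. Take a center manifold $\xi_k=\Psi_k(p,q,z)$ with these symmetries. Then $\Psi_k$ is odd in $z$. At $q=0$ it is odd in $z_k$ and even in $z_l$.

The derivative $\partial_{z_k}\Psi_k(p,0,0)$ intertwines the linear dynamics of $z_k$ and $\xi_k$. Their spectra are disjoint, so this derivative vanishes. Taylor's formula now gives $\Psi_k=O(Z|z_k|+|q||z|)$, and hence

$$
\dot z_{ka}=s_a(\Lambda_k(p))z_{ka}+O(Z|z_k|+|q||z|). \tag{9}
$$

Substitution in (7) gives

$$
\begin{aligned}
\dot p&=V_1Z_1+V_2Z_2+N_p+O(Z^2+|q|Z),\\
\dot q&=N_q+O(Z|z_1||z_2|+|q|Z).
\end{aligned}
$$

Here $N_p,N_q$ are sums of quadratic monomials in $z,\bar z$ other than $|z_{ka}|^2$, with coefficients smooth in $p$. Each monomial of $N_q$ has one factor from each mode.

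Under the linear part of (9), the derivative of each such monomial is a multiple of itself. The multiplier is nonzero by the last property in Lemma 2. Divide each term by its multiplier and subtract the results from $p$ and $q$. This defines $\bar p=p+O(Z)$ and $\bar q=q+O(|z_1||z_2|)$. It removes $N_p,N_q$ and preserves the form of the remainders.

If $|\bar q|\le\sqrt{E_1E_2}$, then $q=O(|z_1||z_2|)$, and (8) follows. The set $z_2=0$, $\bar q=0$ is the fixed set of the second symmetry, so it is invariant. ∎

We record a consequence of the first equation in (8). Suppose that $\bar p(T)=p_*$, where $T\le\infty$, and put $J_k(t)=\int_t^TZ_k$. For smooth $F$,

$$
F(\bar p(t))=F(p_*)+\sum_k\int_t^T(D_kF)(\bar p)\,Z_k+O\Bigl(\int_t^TZ^2\Bigr).
$$

A polynomial in $J=(J_1,J_2)$ satisfies the same identity, with $\partial_k$ in place of $D_k$ and no remainder. Let $\pi_k$ be a polynomial with $\partial_w\pi_k(0)=D_w\mu_k(p_*)$ for all words of length at most $l$. Iterating the two identities $l+1$ times gives, for bounded $J$,

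$$
\mu_k(\bar p(t))=\pi_k(J(t))+O\Bigl(|J(t)|^{l+1}+\int_t^TZ^2\Bigr). \tag{10}
$$

If $Z_2\equiv0$, only the words $1\cdots1$ are needed.

### D. Two slow solutions

For the bursting solution we use the polynomials

$$
\begin{gathered}
W(a,b)=(2a-b)(2b-a)(2b-a+b^2),\\
\Phi_1(y)=-\partial_aW(y_1,y_2),\qquad \Phi_2(y)=-\partial_aW(y_2,y_1).
\end{gathered} \tag{11}
$$

Their role is as follows. If $\dot y_1=-e_1$ and $\dot e_1=\Phi_1e_1$ with $y_2$ fixed, then $e_1-W$ is constant. A burst therefore carries $y_1$ from $2y_2$ to $y_2/2$, after which the roles of the modes are exchanged. The term $b^2$ leaves the waiting mode only slightly unstable.

**Lemma 5.** *For each of (5) and (6), some graph from Lemma 3 has a solution with that behavior whose follower gains converge to $(p_*,p_*)$.*

*Proof.* **The solution (5).** For small $\kappa>0$ put $\pi_k(J)=\kappa^4\Phi_k(J/\kappa)$. The polynomials $\Phi_k$ have only terms of degree two and three, so the coefficients of $\pi_k$ are $O(\kappa)$. Lemma 3 therefore allows $\tau_{k,w}=\partial_w\pi_k(0)$.

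Choose $\Gamma$ with $\Gamma^{-1}\le Z_k/E_k\le\Gamma$, and take $\vartheta$ from Lemma 7 in the appendix. Both are independent of $\kappa$.

We first solve a modified system. Where $E_1E_2>0$, use as coordinates $\bar p,\bar q,E_1,E_2$ and the unit vectors $(z_{ka}/\sqrt{g_aE_k})_a$. Append variables $y_k$ with $\dot y_k=-Z_k/\kappa$, and make two changes:

- On all right-hand sides, replace $\bar q$ by its projection onto the ball of radius $\sqrt{E_1E_2}$.
- Replace the resulting value of $\dot E_k/Z_k$ by its projection onto the interval with endpoints $\kappa^4(\Phi_k(y)\pm\vartheta|y|^3)$.

The modified system is locally Lipschitz, and it satisfies the first and third estimates in (8) without restriction on $\bar q$. Start it with

$$
y=(2X_0,X_0),\qquad E_1=E_2=\kappa^5e^{-1/X_0},
$$

with fixed unit vectors, and with $(\bar p,\bar q)$ in a fixed small closed ball $\mathcal B$ around $(p_*,0)$.

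In the time $\kappa^4t$, the variables $y_k$ and $e_k=\kappa^{-5}E_k$ satisfy the hypotheses of Lemma 7. Hence $Z\le C\kappa^5|y|^3$, and the total variation of $(\bar p,\bar q)$ after time $t$ is at most $C\kappa|y(t)|$. Also, $E_k$ cannot vanish in finite time. For small $X_0$ the solution therefore exists for all $t\ge0$, and $y\to0$.

By Dini's theorem, $|y(t)|\to0$ uniformly over $\mathcal B$. The total displacement of $(\bar p,\bar q)$ is thus a continuous function on $\mathcal B$ of size $O(X_0)$. Apply Brouwer's theorem to the map that sends an initial point to $(p_*,0)$ minus its displacement. This gives a solution with $(\bar p,\bar q)\to(p_*,0)$.

We check that neither projection acts on this solution. First, (8) and (14) give

$$
|\bar q(t)|\le C\int_t^\infty Z\sqrt{E_1E_2}\le C\kappa|y(t)|\sqrt{E_1(t)E_2(t)},
$$

which is less than $\sqrt{E_1(t)E_2(t)}$ for small $X_0$. Second, $J=\kappa y$, so (10) with $l=3$ gives

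$$
\kappa^{-4}\bigl(\mu_k(\bar p)+O(Z)\bigr)=\Phi_k(y)+O\bigl((\kappa+|y|)|y|^3\bigr).
$$

The constant is independent of $\kappa$ and $X_0$. For small $\kappa$ and $X_0$ the error is below $\vartheta|y|^3$.

We have therefore found a solution of (7). Since $|\zeta|^2\asymp e_1+e_2$, estimate (15) gives (5).

**The solution (6).** Choose $\tau$ to match $\pi_1(J)=-b(r+1)J^r$ on the words $1\cdots1$, with $b>0$ small. Work in the invariant set $z_2=0$, $\bar q=0$. Solve backward from $\bar p(T)=p_*$, $E_1(T)=\delta>0$, and use $J=\int_t^TZ$ as the independent variable. By (8) and (10),

$$
\frac{dE_1}{dJ}=b(r+1)J^r+O\Bigl(J^{r+1}+\max_{[0,J]}E_1\Bigr).
$$

Integration gives

$$
|E_1-\delta-bJ^{r+1}|\le CJ\Bigl(J^{r+1}+\max_{[0,J]}E_1\Bigr).
$$

Hence there is $J_0>0$, independent of small $\delta$, such that the solution extends to $J=J_0$ and

$$
\tfrac12\le\frac{E_1}{\delta+bJ^{r+1}}\le2,\qquad |\bar p-p_*|\le CJ .
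$$

Reset time to zero at $J=J_0$. Let $\delta\to0$ along a sequence for which the initial points converge. The time needed to reach $J=0$ tends to infinity. The limiting solution therefore exists for all $t\ge0$ and satisfies $-\dot J=Z\asymp J^{r+1}$. Thus $J\asymp t^{-1/r}$, $\bar p\to p_*$ and $|\zeta|^2\asymp t^{-1-1/r}$. ∎

### E. Zero initial gains

**Lemma 6.** *Each graph in Lemma 5 can be enlarged to a graph with a directed spanning tree that has a solution with $\rho(0)=0$ and the same asymptotics (5) or (6).*

*Proof.* Let $a_i>0$ be the weight with which follower $i$ listens to the leader. Let it listen instead, with that weight, to a new node $i'$. Node $i'$ listens only to the leader, with weight $S^{1/3}$, and the leader stays at zero. Initialize $i'$ as in Lemma 8 in the appendix, with parameter $\alpha_i$. Put

$$
f_i=a_iKx_{i'},\qquad F_i(t)=\int_t^\infty|f_i|^2 .
$$

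By Lemma 8, for every small $\nu>0$ we have, as $S\to\infty$,

$$
F_i(0)\to a_i^2\alpha_i,\qquad \int_0^\infty e^{\nu t}(|f|+|F|)\,dt\to0, \tag{12}
$$

uniformly for $\alpha$ in a given compact subset of the positive orthant.

For the original followers put $\hat\zeta=(L_g\otimes I)x$ and $Y=(\rho+F,\hat\zeta)$. Then $K\zeta_i=K\hat\zeta_i-f_i$, and the term $|f_i|^2$ cancels in the derivative of $\rho_i+F_i$. Hence

$$
\dot Y=\mathcal F(Y)+\mathcal G(t,Y),
$$

where $\mathcal F$ is the original closed-loop vector field. On bounded sets, both $\mathcal G$ and its Lipschitz constant in $Y$ are at most $C(|f|+|F|)$.

Let $Y^*$ be the solution from Lemma 5, and let $\mathcal A$ be the Jacobian of $\mathcal F$ at its limit. Choose $\nu$ so that $\mathcal A+\nu I$ is hyperbolic. Its Green function on the real line is bounded and integrable.

Write the equation for $e^{\nu t}(Y-Y^*)$ as an integral equation on $[0,\infty)$ with this kernel. After discarding an initial segment of $Y^*$, the part coming from $\mathcal F-\mathcal A$ has arbitrarily small Lipschitz constant on a small ball of bounded continuous functions. By (12), the part coming from $\mathcal G$ and its Lipschitz constant tend to zero. The contraction principle gives a solution with

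$$
\sup_{t\ge0}e^{\nu t}|Y(t)-Y^*(t)|\to0\qquad(S\to\infty).
$$

It depends continuously on $\alpha$, by dominated convergence and (17).

Its initial gains are $\rho_i(0)=\rho_i^*(0)-a_i^2\alpha_i+o(1)$, uniformly in $\alpha$, and $\rho_i^*(0)>0$. For large $S$, Brouwer's theorem gives $\alpha$ for which all of them vanish. The gains of the new nodes and of the leader also start at zero. The resulting signal $\zeta$ differs from the original one, extended by zeros, by an exponentially decaying term. ∎

*Proof of Theorem 1.* Part (b) follows from Lemmas 5 and 6.

For part (a), let $\rho>0$ be constant. The matrix $L\rho$ is similar to the Laplacian $\rho L$, so its restriction to $\operatorname{im}L$ has spectrum in $\mathbb C_+\subset\Omega$. Thus (4) is exponentially stable on $\operatorname{im}(L\otimes I)$, where $\zeta$ evolves.

Under (3) the gains converge, by Lemma 1. If $\rho_i(\infty)=0$, then $K\zeta_i\equiv0$, and we may replace $\rho_i$ by one in (4) without changing the solution. The coefficient matrix of (4) on this subspace then tends to a Hurwitz matrix, so $\zeta$ decays exponentially. ∎

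**Remark.** Protocols such as that of [3] use the gain $\rho_i+\zeta_i^TP\zeta_i$. This adds terms $O(|\eta|^2|\eta_k|)$ to (7) and preserves both symmetries. Lemmas 4 and 5 are unchanged, so (5) and (6) also occur for this variant, with positive initial gains.

## VI. Examples

### A. Double and triple integrators

For the double integrator, $\chi=s^2+\lambda(\sqrt3\,s+1)$. It has the root $i$ at $\lambda=1/(1+i\sqrt3)\in\mathbb C_+$.

For the triple integrator simulated in [1],

$$
\chi=s^3+\lambda\bigl((1+\sqrt2)s^2+(1+\sqrt2)s+1\bigr),
$$

which has imaginary roots at $\lambda=(1+\sqrt2)^{-2}$. Theorem 1(b) applies to both agents.

### B. Other agents

Part (b) applies to every stabilizable single-input agent that is not neutrally stable. If $A$ has an eigenvalue in $\mathbb C_+$, then small positive $\lambda$ lie outside $\Omega$. Otherwise $A$ has an eigenvalue $i\omega$ of multiplicity $k\ge2$. Near it, $\chi=0$ reads $\lambda=b(s-i\omega)^k(1+o(1))$ with $b\ne0$, so some $s\in\mathbb C_+$ corresponds to a $\lambda\in\mathbb C_+$.

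If $(A,B)$ is block diagonal, then so is $P$, and it suffices that part (b) applies to one block. This covers, for example, a point mass in three dimensions. The single integrator belongs to case (a).

## VII. Conclusion

Under Assumptions 1 and 2, the guarantees $\zeta\to0$ and $\zeta\in L_2$ for the protocol of [1] cannot be improved on the scale of powers, unless its Riccati feedback needs no adaptation. A directed spanning tree and zero initial gains do not change this.

These are worst-case results for this protocol. The edge weights and initial states are tuned, and we make no claim about generic ones. We also do not know whether (5) is the slowest decay possible on a fixed graph.

## Appendix: Two auxiliary lemmas

The first lemma describes the alternating bursts. The polynomials $\Phi_k$ are those of (11).

**Lemma 7.** *For each $\Gamma\ge1$ there are $\vartheta,C>0$ such that the following holds for all small $X_0>0$. Let $y_k$ and $e_k>0$, $k=1,2$, be $C^1$ functions on $[0,T)$ with*

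$$
\dot y_k=-\iota_k,\qquad \dot e_k=R_k\iota_k,\qquad \Gamma^{-1}\le\frac{\iota_k}{e_k}\le\Gamma,\qquad |R_k-\Phi_k(y)|\le\vartheta|y|^3, \tag{13}
$$

*and with $y(0)=(2X_0,X_0)$ and $e_1(0)=e_2(0)=\exp(-1/X_0)$. Then $y_k>0$ and*

$$
e_1+e_2\le C|y|^3,\qquad (e_1e_2)(t')\le C(e_1e_2)(t)\quad\text{for }t'\ge t. \tag{14}
$$

*If $T=\infty$, then $y\to0$ and, as $t\to\infty$,*

$$
\sup_{s\ge t}(e_1+e_2)(s)\asymp2^{-3\sqrt{2\log_2t}}. \tag{15}
$$

*Proof.* We divide time into stages. If $T<\infty$, the last stage is truncated. At the start of a stage, after exchanging the indices if necessary, we require

$$
y_2=X\le X_0,\qquad |y_1-2X|\le X^2/16,\qquad e_1=e_2=\exp(-Q),\qquad Q\ge1/X .
$$

This holds at $t=0$. We take $X_0\le\vartheta$. Put $\theta=y_1/X$, let $\theta_0$ be its starting value, and let

$$
f(\theta)=X^{-3}W(X\theta,X)=(2\theta-1)(2-\theta)(2+X-\theta).
$$

**Estimates within a stage.** Follow the solution as long as $e_2\le e_1$, $X-y_2\le X^4$ and $\theta\ge\frac14$. The variable $\theta$ is strictly decreasing, and (13) gives $R_1=-X^2f'(\theta)+O(\vartheta X^3)$. We integrate $de_1/d\theta=-XR_1$ and use $|f(\theta_0)|\le X^2$ and $\exp(-Q)\le X^5$. This yields

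$$
e_1=X^3\bigl(f(\theta)+O(\vartheta X)\bigr), \tag{16}
$$

with an absolute constant. In particular $e_1\le CX^3$. Positivity of $e_1$ also forces $\theta\ge\frac12-C\vartheta X$.

Uniformly as $X\to0$, the pair $X^{-2}(R_1,R_2)$ approaches a continuous function of $\theta$. This function equals $(0,-18)$ at $\theta=2$ and $(-\frac92,0)$ at $\theta=\frac12$. Fix a small $\sigma>0$, depending on $\Gamma$, and distinguish three phases.

1. For $\theta\ge2-\sigma$ we have $R_2\le-X^2$ and $X^3\le R_1\le X^2/(2\Gamma^2)$. The lower bound uses $f'(2)=-3X$, $0<f''<7$ near $2$, $\theta\le2+X/16$, and the smallness of $\vartheta$.
2. For $\frac12+\sigma\le\theta\le2-\sigma$, (16) gives $e_1\asymp X^3$. This phase therefore lasts $O(X^{-2})$.
3. For $\theta\le\frac12+\sigma$ we have $R_1\le-X^2$ and $|R_2|\le X^2/(2\Gamma^2)$.

Throughout, $|R_k|\le CX^2$. In phases 1 and 3, $\ln(e_1e_2)$ decreases at a rate comparable to $X^2$. In phase 2 it changes by $O(1)$. Hence, for $t'\ge t$ within the stage,

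$$
(e_1e_2)(t')\le C\exp\bigl(-cX^2(t'-t)\bigr)(e_1e_2)(t).
$$

Since $e_2\le\sqrt{e_1e_2}$, we obtain $e_2\le C\exp(-Q)$ and $X-y_2\le CX^{-2}\exp(-Q)<X^4/2$.

The stage can therefore end only through $e_1=e_2$. This cannot happen in phase 1, where $e_1$ increases and $e_2$ decreases. It cannot happen in phase 2 either, where $e_1\asymp X^3$.

**Length of a stage.** Phase 1 lasts at most $\Gamma Q/X^3$, because $R_1\ge X^3$ and $e_1<1$.

While $\theta\ge2-X/8$ we have $R_1\le5X^3$. On reaching $\theta=2-X/8$, the variable $y_1$ has dropped by at least $X^2/16$, so $e_1\ge X^5/16$. As $Q\ge1/X$, phase 1 lasts at least $cQ/X^3$.

At the start of phase 3, $\ln(e_1/e_2)\le CQ/X$. It then decreases at rate at least $cX^2$. The stage thus ends after a total time comparable to $Q/X^3$. At its end, $e_1=e_2=\exp(-Q')$ with $Q'\asymp Q/X$.

**The next stage.** At that time (16) gives $\theta=\frac12+O(\vartheta X)$. Put $X'=y_1$. For a small absolute choice of $\vartheta$,

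$$
X'=X/2+O(X^2),\qquad |y_2-2X'|\le X'^2/16,\qquad Q'\ge\max(Q,1/X').
$$

A new stage therefore begins, with the indices exchanged. The estimates within stages and the inequality $Q'\ge Q$ give (14).

Let $X_j,Q_j,t_j$ be the data and starting time of stage $j$. Then $X_j\asymp2^{-j}$ and $\log_2Q_{j+1}=\log_2Q_j+j+O(1)$. Hence $\log_2t_j=j^2/2+O(j)$. For $t$ in stage $j$ we get $j=\sqrt{2\log_2t}+O(1)$, and the supremum in (15) is comparable to $X_j^3$. ∎

The second lemma produces a short pulse of prescribed energy.

**Lemma 8.** *Let $B\ne0$. Consider an agent running (3) from zero gain that listens only to a node at zero, with weight $S^{1/3}$. For $\alpha$ in a compact subset of $(0,\infty)$ and $S$ large, there are initial states, continuous in $\alpha$, for which the state $x$ decays exponentially and*

$$
|Kx(t)|\le C\bigl(S^{1/2}e^{-cSt}+S^{-3/2}e^{-ct}\bigr), \tag{17}
$$

*with $c,C$ independent of $S$ and $\alpha$. Moreover, $\int_0^\infty|Kx|^2\to\alpha$ uniformly as $S\to\infty$.*

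*Proof.* After an orthogonal change of inputs and deletion of zero columns, $B$ has full column rank. Put $H=B^TPB>0$ and write $x=BH^{-1}y+\xi$, with $y=Kx$ and $\xi\in\ker K$. With $\mathcal E(t)=\int_0^t|y|^2$, the closed loop is

$$
\dot y=A_{11}y+A_{12}\xi-S\mathcal EHy,\qquad \dot\xi=A_{21}y+A_{22}\xi .
$$

The decomposition is $P$-orthogonal, so the Riccati equation gives $2\xi^TPA_{22}\xi=-|\xi|^2$.

Let $y_0$ be a unit eigenvector of $H$ with eigenvalue $h$. Take $y(0)=\alpha\sqrt{Sh}\,y_0$ and $\xi(0)=0$. In the time $s=St$, the variables $\tilde y=y/\sqrt S$ and $\mathcal E$ converge on bounded intervals to the solution of

$$
\tilde y'=-\mathcal EH\tilde y,\qquad \mathcal E'=|\tilde y|^2,
$$

for which $\mathcal E=\alpha\tanh(h\alpha s)$. Thus $|y|\le CS^{1/2}$ and $|\xi|\le CS^{-1/2}$ for $t\le1/S$, while $\mathcal E\ge c$ for $t\ge1/S$.

Measure $\xi$ in the $P$-norm. For $t\ge1/S$ we then have

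$$
\tfrac d{dt}|y|\le-cS|y|+C|\xi|,\qquad \tfrac d{dt}|\xi|\le-c|\xi|+C|y| .
$$

For large $S$, the function $|\xi|+2C|y|/(cS)$ decays at rate at least $c/2$. Hence $|\xi|\le CS^{-1/2}e^{-ct/2}$. Inserting this in the first inequality gives (17), with a smaller $c$.

By (17), the energy after time $s/S$ is $O(e^{-2cs}+S^{-3})$. Letting first $S\to\infty$ and then $s\to\infty$ gives $\mathcal E(\infty)\to\alpha$. ∎
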